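# An Exponential Threshold on Proxy Categories for Instrumental Variable-based Identification with Multivalued Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far identification from an instrumental variable and a proxy of potential outcomes (Kawakami 2021) extends beyond dichotomous outcomes, for which four proxy categories can suffice. We consider a dichotomous treatment and *h-diffuse* outcomes: within strata defined by the compliance type and the proxy, no value of either potential outcome has probability above $1/h$. For a dichotomous instrument and large $h$, we prove that the proxy assumption adds no information about causal effects if the proxy has at most $2^h/h^{37}$ categories. Every $h$-diffuse instrumental variable model can then be replaced by one that satisfies the assumption and has exactly the same observed distribution and causal effects. The bound is sharp up to a polynomial factor: we construct an $h$-diffuse example with $O(h^42^h)$ categories in which the assumption turns almost trivial bounds into point identification. If a fixed number $r\ge2$ of compliance types respond to the instrument, the base $2$ becomes $r/(r-1)$.

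## Introduction

### Practical Background

When participants in a randomized trial depart from their assigned treatment, the data usually determine causal effects only up to bounds (Robins 1989; Manski 1990; Balke and Pearl 1997). Stratifying on a baseline covariate can narrow the bounds (Cai, Kuroki, and Sato 2007). Kawakami (2021) showed that a covariate can do much more if it is a proxy of the potential outcomes. With dichotomous assignment, treatment and outcome, and under nondegeneracy conditions, a proxy with four categories identifies the causal effects.

Many trial outcomes are scores, counts or measurements. That paper describes the extension to multivalued variables as straightforward and names sparse data as the expected difficulty. An investigator then needs to know how rich a proxy to collect. An outcome with $k$ levels has $k^2$ potential outcome types, which suggests $k^2$ categories. We show that, for a fixed instrument and well-spread outcomes, exponentially many are needed before the proxy assumption can exclude a single value of a causal effect, even with unlimited data.

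### Problem Description

Let $Z$ be the assignment, which takes finitely many values, each with positive probability. Let $X\in\{0,1\}$ be the treatment received, $Y$ the outcome and $W$ a baseline covariate. Outcomes lie in a known Borel set $\mathcal Y\subseteq\mathbb R$. The potential outcome type is $U=(Y_0,Y_1)$, and by the *causal effects* we mean the pair of marginal laws of $Y_0$ and $Y_1$.

The *proxy assumption* of Kawakami (2021, Fig. 2(b)) is
$$W\perp\!\!\!\perp (X,Z)\mid U. \tag{1}$$
We ask whether imposing (1) removes any causal effects that are compatible with the law of $(Z,X,Y,W)$ when $W$ is treated as an ordinary covariate. A negative answer is much stronger than a failure of point identification.

### Theoretical Background

Further identification conditions and estimators based on proxies of potential outcome types were given by Kawakami, Shingaki, and Kuroki (2023) and Shingaki and Kuroki (2023). Related positive results need few categories. Miao, Geng, and Tchetgen Tchetgen (2018) use two proxies with as many categories as the confounder. Under a different assumption, Wu and Mao (2025) recover the joint law of $k$-level potential outcomes from $k$ experiments. On the negative side, Hoshino, Shinoda, and Otsu (2026) show that joint identification in the Roy model is lost when the selection rule is unknown and stochastic. We know of no earlier lower bound on the size of a proxy needed for (1) to narrow the bounds.

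Our lower bound hides the compliance type in the dependence between $Y_0$ and $Y_1$. Hiding a variable inside a conditioning variable is the idea behind the hardness theorem of Shah and Peters (2020). Their construction is approximate and uses the low-order digits of a continuous variable. Ours preserves many marginal laws exactly, even on a finite set. It uses a colouring in which every large rectangle contains every colour, as in two-source extraction (Chor and Goldreich 1988). It also uses Strassen's theorem, which Song et al. (2024) applied to the categorical instrumental variable model.

The threshold has the same exponential order as the least number of edges in an $h$-uniform hypergraph that cannot be coloured so that each edge meets all $r$ colours. For $r=2$ this is the Property B problem (Erdős 1964); see Cherkashin (2018) for general $r$. The first step of our example is Erdős's random construction.

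## Preliminaries

The *compliance type* $T$ is the function $z\mapsto X_z$. A *model* is a law of $(Z,T,W,U)$ under which $Z$ is independent of $(T,W,U)$, with $X=T(Z)$ and $Y=Y_X$. A *proxy model* also satisfies (1). The observed law is determined by the law of $Z$ and
$$\mathrm{pr}(X=x,\,Y\in\cdot\,,\,W\in\cdot\mid Z=z)=\sum_{t:\,t(z)=x}\mathrm{pr}(T=t,\,Y_x\in\cdot\,,\,W\in\cdot). \tag{2}$$

The constant types are the always-takers, $\mathrm{at}$, and the never-takers, $\mathrm{nt}$. Fix a set $\mathcal R$ of $r$ nonconstant types, and let $T$ take values in $\mathcal T=\mathcal R\cup\{\mathrm{at},\mathrm{nt}\}$. A dichotomous instrument with unrestricted compliance has $r=2$, namely compliers and defiers. An instrument with $\ell$ values has $r=2^\ell-2$ in general and $r=\ell-1$ under monotone compliance. For $r\ge2$, put
$$\kappa=r/(r-1).$$

The *strata* are the events $\{T=\mathrm{at}\}$, $\{T=\mathrm{nt}\}$, and $\{T=t,W=w\}$ for $t\in\mathcal R$. For discrete $W$ we ignore null strata. If $W$ takes values in a general standard Borel space, we use regular conditional laws.

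A model is **$h$-diffuse**, for an integer $h$, if in every stratum each value of $Y_0$ and each value of $Y_1$ has conditional probability at most $1/h$. A **twin** of a model is a proxy model with the same observed law and the same causal effects.

We regard values of $Y_0$ as rows, values of $Y_1$ as columns, and compliance types as colours.

**Lemma 1** *Let $\chi:\mathcal Y^2\to\mathcal T$ be measurable. Suppose that in every stratum, of type $t$ say, the conditional laws of $Y_0$ and $Y_1$ have a coupling concentrated on $\chi^{-1}(t)$, chosen measurably in $w$. Then the model has a twin with the same laws of $Y_0$ and $Y_1$ in every stratum.*

*Proof.* Keep the laws of $Z$ and of the stratum, and draw $U$ from the given coupling. For always-takers, draw $W$ from its original conditional law given $(T,Y_1)$. For never-takers, use its law given $(T,Y_0)$. Every term of (2) is unchanged, and so are the causal effects. Since $X=\chi(U)(Z)$ and $Z$ is independent of $(W,U)$, (1) holds. ∎

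A nonempty rectangle $I\times J$ is *$t$-free* if it has no cell of colour $t$. We use the finite form of the theorem of Strassen (1965). Probability vectors $\mu,\nu$ have a coupling concentrated on the cells of colour $t$ if and only if
$$\mu(I)+\nu(J)\le1\quad\text{for every $t$-free rectangle } I\times J. \tag{3}$$

## Main Result

### Lower Bound

**Theorem 1** *For every $r\ge2$ there is $h_0$ such that the following holds for all $h\ge h_0$ and every outcome set $\mathcal Y$. If $W$ has*
$$d\le \kappa^h/h^{37}$$
*categories, then every $h$-diffuse model has an $h$-diffuse twin.*

Proofs of the results of this section are in the Appendix.

Below this threshold, and within the $h$-diffuse class, the identified set of causal effects is the same with and without (1), for every observed law. Assumption (1) also cannot be refuted there. For example, take a dichotomous instrument and $k$ outcome levels, each with conditional probability at most $2/k$. For large $k$, a proxy needs more than $2^{\lfloor k/2\rfloor}/k^{37}$ categories before (1) can matter.

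The remaining uncertainty can be large. Suppose that a Borel set $E\subset\mathcal Y$ and its complement each contain at least $h$ points. By (2), the always-takers' law of $Y_0$ can be replaced by any mixture of uniform laws on $h$ points inside and $h$ points outside $E$. Each resulting model has a twin. Hence, even under (1), the possible values of $\mathrm{pr}(Y_0\in E)$ cover an interval of length $\mathrm{pr}(T=\mathrm{at})$.

### Identification

A polynomial factor above the threshold, the proxy assumption can be decisive.

**Theorem 2** *Let $r\ge2$, $h\ge2$ and $0<\varepsilon<1$. There is an $h$-diffuse proxy model with $r(r+1)h^2+h$ outcome levels and at most $C_rh^4\kappa^h$ proxy categories, where $C_r$ depends only on $r$, with the following properties.*

*(i) Every proxy model with the same observed law has the same causal effects. This includes models that are not diffuse or that have compliance types outside $\mathcal T$.*

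*(ii) If $E$ and $\mathcal Y\setminus E$ each contain at least $h$ levels, then without (1) the $h$-diffuse models with this observed law give $\mathrm{pr}(Y_0\in E)$ every value in an interval of length $1-\varepsilon$.*

Let $d^*(h)$ be the least number of categories for which (1) shrinks the identified set of causal effects in the $h$-diffuse class, for some outcome set and observed law. For fixed $r\ge2$ and large $h$, the two theorems give
$$h^{-37}\Big(\frac r{r-1}\Big)^h<d^*(h)\le C_r\,h^4\Big(\frac r{r-1}\Big)^h .$$

### Proxies of Arbitrary Size

In a two-arm trial without defiers, only the compliers respond to the instrument. The next result covers this case, with small constants and no restriction on $W$.

**Theorem 3** *Let $Z\in\{0,1\}$ and $|\mathcal Y|=k$. Let $E\subset\mathcal Y$ satisfy $b=\min(|E|,k-|E|)\ge2$, and put $h=2\lceil k/b\rceil+4$. Suppose that the observed law comes from a model without defiers in which the compliers' laws of $Y_0$ and $Y_1$ given $W$ have no atom above $1/h$. Then the identified set of $(\mathrm{pr}(Y_0\in E),\mathrm{pr}(Y_1\in E))$ under (1) is the whole Robins–Manski rectangle*
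$$0\le \mathrm{pr}(Y_x\in E)-\mathrm{pr}(Y\in E,X=x\mid Z=x)\le \mathrm{pr}(X\ne x\mid Z=x),\qquad x=0,1.$$

The hypothesis can be checked from the observed law, because the compliers' laws are identified when there are no defiers (Imbens and Rubin 1997). If $E$ contains half of the levels, then $h=8$.

For continuous outcomes, neither compliance nor the proxy needs to be restricted.

**Theorem 4** *If $Y_0$ and $Y_1$ each have a Lebesgue density given $(T,W)$, then the model has a twin. Here $W$ may be discrete or continuous.*

### Some Remarks

First, the twins of Lemma 1 make compliance a function of $U$. One might hope to escape Theorem 1 by requiring positive probabilities and a proxy matrix of full rank. This does not work.

**Proposition 1** *In Theorem 1, suppose that $|\mathcal Y|=k$ is finite and that $\mathrm{pr}(T=t,W=w,Y_x=y)>0$ for all $t,w,x,y$. Then there is a twin, not necessarily $h$-diffuse, with $\mathrm{pr}(u,w)>0$ and $0<\mathrm{pr}(X=1\mid z,u)<1$ for all $u,w,z$. If $d>k^2$, then outside a Lebesgue-null set of laws of $(T,W,U)$, the matrix $(\mathrm{pr}(w\mid u))$ of this twin can also be given rank $k^2$.*

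Second, Kawakami (2021) suggests replacing a multivalued or continuous $Y$ by the indicator of $Y<y$. This requires (1) with $U$ replaced by $U^y=(1\{Y_0<y\},1\{Y_1<y\})$, which is a different assumption. At one chosen threshold it is coherent, and our theorems do not bear on it.

It cannot, however, be used at thresholds running into the tail. Suppose it holds along thresholds at which $\mathrm{pr}(Y_0<y)$ and $\mathrm{pr}(Y_1<y)$ tend to zero. One value of $U^y$ then has probability tending to one, so $W\perp\!\!\!\perp(X,Z)$. At any threshold where the assumption holds, it follows that
$$\sum_u\mathrm{pr}(w\mid U^y=u)\,\{\mathrm{pr}(U^y=u\mid x,z)-\mathrm{pr}(U^y=u)\}=0 .$$
If the proxy matrix has rank four, this forces $U^y\perp\!\!\!\perp(X,Z)$, which the conditions of Kawakami's theorem exclude. That theorem then applies at no threshold.

Finally, a twin preserves the marginal laws of $Y_0$ and $Y_1$ but generally changes their joint law. We do not claim that (1) places no restriction on the joint law. The joint law is, of course, unidentified whenever its margins are.

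## Discussion

With a dichotomous outcome, (1) routes all dependence between the proxy and compliance through four types. With a diffuse outcome, the unobserved coupling of $Y_0$ and $Y_1$ has room to record the compliance type itself, and (1) then holds automatically. Each proxy category imposes a few constraints on this recording, and exponentially many categories are needed before the constraints can conflict.

Theorem 1 is asymptotic, and we have not optimized $h_0$ or the exponent 37. Theorem 2 shows that its exponential rate is best possible, but the example is specially designed and says nothing about typical large proxies. Our results leave room for identification when the number of responsive compliance types grows with $h$, or when smoothness or shape restrictions are placed on the joint law of the potential outcomes.

## Appendix: Proof of Theorem 1

Throughout, $h$ is large in terms of $r$. Put
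$$q=h^6,\qquad m=\lceil h/15\rceil,\qquad \eta=15(\log h)/h .$$
Let $\sigma_{\rm at}=\sigma_{\rm nt}=\eta$ and $\sigma_t=(1-2\eta)/r$ for $t\in\mathcal R$. These numbers sum to one. Each is at least $\eta$, so $(1-\sigma_t)^m\le1/h$ for all $t$.

**Step 1: a fixed pattern.** Colour the cells of $[q]^2$ independently, using colour $t$ with probability $\sigma_t$. For a set $S$ of rows, let $N_t(S)$ be the set of columns with no cell of colour $t$ in those rows. Define $N_t(S)$ symmetrically for a set of columns. Then $|N_t(S)|$ is binomial with parameters $q$ and $(1-\sigma_t)^{|S|}$. By Hoeffding's inequality,
$$|N_t(S)|/q\le(1-\sigma_t)^{|S|}+h^{-2} \tag{4}$$
fails with probability at most $e^{-2h^2}$. There are at most $2(r+2)q^m=e^{O(h\log h)}$ pairs $(t,S)$ with $1\le|S|\le m$. We can therefore fix a colouring $\psi$ that satisfies (4) for all of them.

Let $\mathcal F_t$ consist of the following rectangles:

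- (a) $S\times N_t(S)$ for row sets $S$, and $N_t(S)\times S$ for column sets $S$, with $1\le|S|\le m$;
- (b) $N_t(S')\times N_t(S)$ for a row set $S$ and a column set $S'$, both of size $m$.

Every $t$-free rectangle lies in a member of $\mathcal F_t$. If one side has at most $m$ elements, use (a). Otherwise choose $S$ and $S'$ inside its two sides and use (b). Moreover, $|\mathcal F_t|\le3q^{2m}\le3h^{4h/5+12}$.

**Step 2: random labels.** There are at most $rd+2$ strata, each with two conditional laws. Partition $\mathcal Y$ into finitely many Borel pieces, each of mass at most $1/h$ under all these laws. To do so, consider the sum of the laws. Make each of its atoms above $1/(2h)$ a piece, and cut the remainder by intervals into pieces of summed mass at most $1/h$.

Give each piece a row label $f$ and a column label $g$, all independent and uniform on $[q]$. Fix a stratum of type $t$ with laws $\mu,\nu$. For fixed $I,J\subseteq[q]$ with $\alpha=|I|/q$ and $\beta=|J|/q$, we claim that
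$$\mathbb P\{\mu(f\in I)+\nu(g\in J)\ge1\}\le(\sqrt\alpha+\sqrt\beta)^{2h}. \tag{5}$$

Let piece $i$ have mass $\mu_i$, and let $\xi_i$ indicate that its row label lies in $I$. Since $h\mu_i\le1$, Jensen's inequality gives, for $\lambda\ge0$,
$$\mathbb E\,e^{\lambda h\mu_i\xi_i}\le(1+\alpha e^\lambda)^{h\mu_i}.$$
The same holds for columns. By independence and Markov's inequality, the left side of (5) is at most
$$\{e^{-\lambda}(1+\alpha e^\lambda)(1+\beta e^\lambda)\}^h .$$
The infimum of the expression in braces over $\lambda\ge0$ is $\alpha+\beta+2\sqrt{\alpha\beta}$. This proves (5).

**Step 3: the union bound.** Consider a rectangle of kind (a) with $|S|=s$. One side has density at most $h^{-5}$, so (4) gives
$$(\sqrt\alpha+\sqrt\beta)^2\le(1-\sigma_t)^s+h^{-2}+3h^{-5/2}\le(1-\sigma_t)^s+2h^{-2}.$$
If $(1-\sigma_t)^s\ge1/h$, the bound in (5) is at most $e^2(1-\sigma_t)^{sh}$. Otherwise it is at most $(8/h)^h$. For kind (b), both densities are at most $2/h$, and the bound is again at most $(8/h)^h$.

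Put $\rho_t=q(1-\sigma_t)^h$. For the constant types, $\rho_t\le h^{-9}$. For $t\in\mathcal R$,
$$\rho_t=h^6\kappa^{-h}\Big(1+\frac{2\eta}{r-1}\Big)^h\le h^{36}\kappa^{-h}.$$
In particular, $\rho_t\le1/2$. There are at most $2q^s$ rectangles of kind (a) with $|S|=s$. So the event in (5) occurs for some member of $\mathcal F_t$ with probability at most
$$2e^2\sum_{s\ge1}\rho_t^s+|\mathcal F_t|(8/h)^h\le4e^2\rho_t+h^{-h/5}e^{O(h)}.$$
Summing over the strata and using $d\le\kappa^h/h^{37}\le2^h$ gives
$$4e^2\,(r/h+2h^{-9})+h^{-h/5}e^{O(h)}<1 .$$
Fix labels for which none of these events occurs.

**Step 4: the couplings.** Put $\chi(y,y')=\psi(f(y),g(y'))$. A $t$-free rectangle of pieces is mapped by the labels to a $t$-free rectangle of $\psi$. Hence, in each stratum of type $t$,
$$\mu(I)+\nu(J)<1\quad\text{for every $t$-free rectangle $I\times J$ of pieces.} \tag{6}$$
By (3), the laws on the pieces have a coupling concentrated on colour $t$. Within each pair of pieces, spread its mass according to the product of the conditional laws of $\mu$ and $\nu$. This couples $\mu$ and $\nu$ on $\chi^{-1}(t)$, and Lemma 1 gives an $h$-diffuse twin. ∎

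## Appendix: Proof of Theorem 2

**Step 1: clauses that forbid a colour.** Let $V$ have $rh^2$ elements. A *clause* is a pair $(K,t)$ with $K\subset V$, $|K|=h$ and $t\in\mathcal R$. A colouring of $V$ by $\mathcal R$, possibly partial, *satisfies* the clause if some element of $K$ has colour $t$.

Fix a total colouring and draw a clause uniformly at random. With probability $1/r$, its colour is a specified rarest colour. Its set avoids that colour with probability at least
$$\prod_{i=0}^{h-1}\frac{(r-1)h^2-i}{rh^2}\ge\frac{\kappa^{-h}}2 .$$
Thus the colouring satisfies $M=\lceil2r^2h^2\kappa^h\log r\rceil$ independent clauses with probability less than $r^{-rh^2}$. There are $r^{rh^2}$ total colourings, so some family of at most $M$ clauses is unsatisfiable.

Take a minimal unsatisfiable subfamily and delete one clause $(K_0,t_0)$. The remaining family $\mathcal C$ is satisfied by some total colouring $c$. Let $K^*\subset K_0$ have $h-1$ elements. Then
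$$\text{no partial colouring that satisfies $\mathcal C$ uses $t_0$ on $K^*$,} \tag{7}$$
because any completion of such a colouring would satisfy the unsatisfiable subfamily.

**Step 2: the colouring of cells.** Let $\mathcal Y$ be the disjoint union of copies $V_0,\dots,V_r$ of $V$ and a set $H$ of $h$ further levels. Divide the rows into the groups $G_0=V_0\cup H$ and $G_g=V_g$ for $1\le g\le r$. For each $g$, fix a bijection $\tau_g:\{0,\dots,r\}\setminus\{g\}\to\mathcal R$. Define
$$\chi(i,j)=\begin{cases}c(j),& j\in V_g,\ i\in G_g,\\ \tau_g(g'),& j\in V_g,\ i\in G_{g'},\ g'\ne g,\\ t_0,& j\in H,\ i\ne j,\\ \mathrm{at},& j\in H,\ i=j.\end{cases}$$

**Step 3: the proxy.** For each $g$ and each row $i\in G_g$, copy the sets of Step 1 into $V_g$. Create one proxy category $w=(i,K,t)$ for each of the following pairs:

- every clause $(K,t)\in\mathcal C$;
- every pair $(K,t)=(K^*\cup\{j\},t_0)$ with $j\in H\setminus\{i\}$.

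In both cases, row $i$ has a cell of colour $t$ in a column of $K$; in the second case we take column $j$. The other $h-1$ columns of $K$ lie in $V_g$. Match them to distinct rows of the group $G_{g'}$ with $\tau_g(g')=t$. This gives $h$ cells of colour $t$ in distinct rows and distinct columns, one of them in row $i$. Given $W=w$, let $T=t$ and let $U$ be uniform on these cells.

Add one more category $w_*$, given which $T=\mathrm{at}$ and $U$ is uniform on $\{(j,j):j\in H\}$. Give $w_*$ probability $1-\varepsilon$, and share $\varepsilon$ equally among the other categories.

The model is $h$-diffuse, and it satisfies (1) because $T=\chi(U)$. The number of categories is at most $|\mathcal Y|(M+h)+1\le C_rh^4\kappa^h$.

**Step 4: identification.** Write $t_w$ for the type attached to category $w$, and consider any proxy model with the same observed law. On $\{W=w\}$ we observe $X=t_w(Z)$, so $T=t_w$ there. If $\mathrm{pr}(U=u,W=w)>0$, then (1) gives
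$$\mathrm{pr}(X=1\mid Z=z,U=u)=t_w(z)\quad\text{for all }z.$$
Hence all categories that occur with a given cell $u$ have the same type. Colour each cell of positive probability with this type.

For $w=(i,K,t)$ the type is nonconstant, so (2) determines the laws of both $Y_0$ and $Y_1$ given $w$. In particular, $Y_0=i$ has positive probability and $Y_1\in K$ almost surely. Row $i$ therefore has a cell of colour $t$ in a column of $K$.

For $i\in G_g$, it follows that the cells of row $i$ with colours in $\mathcal R$ form a partial colouring of $V_g$ satisfying $\mathcal C$. By (7), row $i$ has no cell of colour $t_0$ in $K^*$. The categories of the second kind now force $(i,j)$ to have colour $t_0$ for every $j\in H\setminus\{i\}$.

Given $w_*$, the variable $Y_1$ is uniform on $H$ and $U$ lies in a cell of colour $\mathrm{at}$. The only such cell possible in column $j\in H$ is $(j,j)$, so $Y_0=Y_1$. Both marginal laws are thus determined in every category, which proves (i).

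For (ii), replace the law of $Y_0$ given $w_*$ by any mixture of the uniform laws on $E$ and $\mathcal Y\setminus E$. The model remains $h$-diffuse, and (2) is unchanged. ∎

## Appendix: Proof of Theorem 3

The bounds hold in every model, so it suffices to attain each point of the rectangle.

For each block $F\times F'$ with $F,F'\in\{E,\mathcal Y\setminus E\}$, number the rows and columns from zero. Give colour $\mathrm{at}$ to the cells $(j\bmod|F|,\ j)$ and colour $\mathrm{nt}$ to the cells $(i,\ (i+1)\bmod|F'|)$. No cell gets both colours. If $|F|\ge|F'|$, a common cell would give $j\equiv j+1\pmod{|F'|}$. If $|F|<|F'|$, it would give $i\equiv i+1\pmod{|F|}$. Both are impossible since $b\ge2$. Give all other cells to the compliers.

Each row and each column has at most $\lceil k/b\rceil+2=h/2$ cells of the two constant colours. A complier-free rectangle therefore has both sides of size at most $h/2$, and (3) holds for the compliers' laws given $W=w$. Use the coupling of least Euclidean norm on the complier cells, which is measurable in $w$.

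For always-takers, keep the law of $(W,Y_1)$. Column $Y_1$ has one cell of colour $\mathrm{at}$ with its row in $E$ and one with its row outside $E$. Choose the first with probability $\theta_0$ and the second otherwise. Treat never-takers symmetrically, with probability $\theta_1$.

As in Lemma 1, this is a proxy model with the given observed law. As $(\theta_0,\theta_1)$ ranges over $[0,1]^2$, it attains the whole rectangle. ∎

## Appendix: Proof of Theorem 4

Choose disjoint countable dense sets $D_t\subset\mathbb R$, $t\in\mathcal T$. Let $\chi(y,y')=t$ when $y'-y\in D_t$, and give the remaining cells any fixed colour.

Fix a stratum of type $t$ with densities $f_0,g_0$, and enumerate $D_t=\{s_1,s_2,\dots\}$. Define
$$p_n(y)=\min\{f_{n-1}(y),\,g_{n-1}(y+s_n)\},\qquad f_n=f_{n-1}-p_n,\qquad g_n=g_{n-1}-p_n(\cdot-s_n).$$
The decreasing limits $f,g$ are nonnegative and have equal integrals. They satisfy $\min\{f(y),g(y+s)\}=0$ for all $s\in D_t$.

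The function $s\mapsto\int\min\{f(y),g(y+s)\}\,dy$ is continuous, because translation is continuous in $L^1$. It therefore vanishes for all $s$, and
$$\Big(\int f\Big)\Big(\int g\Big)=\iint f(y)g(y+s)\,dy\,ds=0 .$$
So both integrals vanish. Placing mass $p_n(y)\,dy$ at $(y,y+s_n)$, for every $n$, gives a coupling on $\chi^{-1}(t)$. It is measurable in $w$ if we start from jointly measurable densities. Lemma 1 applies. ∎

## Appendix: Proof of Proposition 1

In the proof of Theorem 1, take the pieces to be single levels. Since (6) is strict and the margins are positive, we may put a small equal mass on every cell of colour $t$ and then couple what remains. The twin can thus be chosen with $v_w(u)=\mathrm{pr}(U=u,W=w)>0$ for all $u,w$.

View the cells of colour $t$ as the edges of a bipartite graph on the rows and columns. By (6), it has no isolated vertex. It is also connected. Otherwise a component with rows $I$ and columns $J$ would make $I\times J^c$ and $I^c\times J$ both $t$-free, and adding their inequalities (6) would give $2<2$.

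For $\delta\in[0,1]$, let $T=\chi(U)$ with probability $1-\delta$, and let $T$ be uniform on $\mathcal T$ otherwise, using independent randomization. For any law of $(U,W)$ this gives a proxy model. If $\delta>0$, then $0<\mathrm{pr}(X=1\mid z,u)<1$.

Let $o(t,u)$ be the array $(1\{t(z)=x,\,u_x=y\})_{x,y,z}$. Let $\bar o(t,u)$ be this array followed by the indicator vectors of $u_0$ and $u_1$. Write $O$ and $\bar O$ for their spans over all $(t,u)$. Define
$$L_\delta v=\sum_u v(u)\,\mathbb E_\delta[o(T,u)\mid U=u],$$
and define $\bar L_\delta$ likewise from $\bar o$. Then $L_\delta v_w$ lists the probabilities $\mathrm{pr}(x,y,w\mid z)$, and $\bar L_\delta v_w$ also lists the margins of $v_w$.

Alternating signs along a path of colour $t$ from row $u_0$ to column $u_1$ give a vector whose image under $\bar L_0$ is $\bar o(t,u)$. Hence $\bar L_0$ is onto $\bar O$. For small $\delta$, so is $\bar L_\delta$, with a right inverse $R_\delta$ continuous in $\delta$. Put
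$$v_w^\delta=v_w+R_\delta(\bar L_0-\bar L_\delta)v_w .$$
These vectors satisfy $\bar L_\delta v^\delta_w=\bar L_0v_w$ and are positive for small $\delta>0$. They define the required twin.

Now let $d>k^2$. Since $L_\delta$ is onto $O$, we have $n=\dim O\le k^2<d$. Outside a null set of original models, the observed arrays $\sum_{t,u}\mathrm{pr}(t,u,w)\,o(t,u)$ span $O$. Choose $n$ categories whose arrays form a basis. Their vectors $v_w^\delta$ span a complement of $\ker L_\delta$.

Add elements of $\ker L_\delta$ to the vectors of $k^2-n$ other categories, so that their components in the kernel form a basis of it. Subtract the sum of these additions from one further category. The resulting vectors $v'_w$ have rank $k^2$, the same images under $L_\delta$, and the same sum. The vectors $(1-s)v^\delta_w+sv'_w$ then have rank $k^2$ for all but finitely many $s$, and they are positive for small $s>0$. ∎
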